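# How Many Fixed Features Is an Adaptive Discriminant Analysis Worth?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive discriminant analysis (ADA) classifies a signal from $m$ linear features, each picked from a dictionary in view of the previous observations. We ask how many fixed features from the same dictionary are needed to match the best such strategy, and we answer for two Gaussian classes, in the worst case over the dictionary and the dimension. There are always $M$ fixed features beyond which no adaptive strategy can gain more than $5m^2/M$ nats about the class, and this rate is optimal. The cost of matching an error probability $e^{-\Lambda}$, up to a small fraction of its exponent, depends on how the classes differ. With equal covariances, $m$ features suffice. With equal means, the cost is of order $m^2$ at every error level. When means and covariances both differ, it is of order $m^2+m\Lambda/\log\Lambda$ for $\Lambda\le 2^{m/2}$, and it is exactly $2^m-1$ for very large $\Lambda$. The upper bounds hold for arbitrary dictionaries, and the lower bounds already hold for an orthonormal basis.**

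***Index Terms*—Adaptivity gap, Chernoff distance, classification tree, discriminant analysis, feature selection, Helly's theorem, mutual information.**

## I. Introduction

When features are expensive to observe, it is natural to let each observation guide the choice of the next, as in a classification tree [2]. Gribonval [1] proposed to study this idea as a discriminant analogue of nonlinear approximation. For two Gaussian classes, he analyzed the strategy that greedily maximizes mutual information over a dictionary $\mathcal D$ of linear features. With equal covariances and any dictionary, the selected features do not depend on the signal. With equal means and the whole unit sphere as dictionary, they are eigenvectors of $\Sigma_0^{-1}\Sigma_1$ in a signal-dependent order. In his experiment, 21 adaptive features do the work of 26 fixed ones. He then raises the use of restricted dictionaries, such as wavelet packets.

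Our objective is to find out how large the saving can be when the dictionary is arbitrary and the strategy need not be greedy. It is not obvious that there is any limit. The observations are real numbers, so even a strategy of depth two can involve infinitely many features. We show that for Gaussian classes there is a limit, and we determine it. The two cases of [1] give a linear and a quadratic law, while the general case gives an exponential one.

Section II reviews earlier work, and Section III states the theorems. Section IV describes how the fixed features are selected and gives the extremal examples. The proofs are in the Appendix.

## II. From Fixed to Adaptive Features

### A. Fixed Features

For two Gaussian classes with equal means and unrestricted projections, the optimality of extreme generalized eigenvectors among fixed features goes back to Kadota and Shepp [3]. With a restricted dictionary, the choice becomes a combinatorial problem, studied in particular as sensor selection [4].

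### B. Adaptive Features

Greedy maximization of conditional mutual information underlies active testing [5], ADA [1] and dynamic feature selection [6]. Chen *et al.* [7] compare the greedy strategy with the best adaptive one, under a noise condition, for tests that are independent given the hidden variable.

### C. Known Comparisons

*1) Arbitrary classes:* Here no comparison is possible. One feature may hold the address of the only informative feature in an arbitrarily long list.

*2) Independent observations:* For two hypotheses and repeatable independent tests, adaptivity does not improve the Chernoff exponent [8]. For submodular objectives of independent items, it gains only a constant factor [9]. Neither result applies to correlated features of a single signal, which may be useless separately and decisive together.

*3) Correlated Gaussian observations:* The closest work we know is that of Aaronson and Ambainis [10]. They test whether $N$ standard Gaussian variables are independent or have prescribed correlations of size at most $\kappa$, and show that order $\kappa^{-1}/\log(N/\kappa)$ adaptive queries are necessary. They also give an instance with very many variables where $O(\kappa^{-2/3})$ adaptive queries suffice. Since order $\kappa^{-1}$ fixed queries are needed, adaptivity can bring a polynomial gain. Our Example 1 is in the same spirit. We know of no earlier upper bound that covers all pairs of Gaussians and all dictionaries, and of no exponential separation.

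## III. Fixed Features for Two Gaussian Classes

### A. Notations

A *problem* consists of a class $Y\in\{0,1\}$ with priors $\pi_0,\pi_1>0$, a signal $X\in\mathbb R^N$ with law $\mathcal N(\mu_y,\Sigma_y)$ given $Y=y$, and a dictionary $\mathcal D\subset\mathbb R^N$. The parameters are known and both covariances have full rank.

A *strategy $T$ of depth $m$* observes $z_t=\langle X,g_t\rangle$ for $1\le t\le m$, where $g_t\in\mathcal D$ is a Borel function of $z_{<t}=(z_1,\dots,z_{t-1})$. We write $X_T=(z_1,\dots,z_m)$. For a finite set $S\subset\mathcal D$, we write $X_S=(\langle X,g\rangle)_{g\in S}$. The Bayes error probabilities based on $X_S$, on $X_T$ and on both are $\mathcal E(S)$, $\mathcal E(T)$ and $\mathcal E(S,T)$.

Mutual information is denoted by $\mathcal I$, and logarithms are natural. The letters $c,C$ denote positive constants that depend only on their subscripts.

### B. Residual Information

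Our first result concerns the criterion used by ADA.

**Theorem 1:**

a) For every problem and all integers $m,M\ge1$, there is a set $S\subset\mathcal D$ with $|S|\le M$ such that every strategy $T$ of depth $m$ satisfies

$$\mathcal I(Y;X_T\mid X_S)\le \frac{5m^2}{M},\qquad \mathcal E(S)\le \mathcal E(T)+\frac{2m}{\sqrt M}.\tag{1}$$

b) For $m\ge2$ and $M\ge m^2$, there is a problem in which, for every $S$ with $|S|\le M$, some strategy of depth $m$ has $\mathcal I(Y;X_T\mid X_S)\ge cm^2/M$.

The additive bound in (1) says little when errors are rare. The next definition is suited to that regime.

**Definition 1:** Let $m\ge2$, $0<\varepsilon\le1/2$, $0<\delta\le1/8$ and $\Lambda:=\log(1/\delta)$. We denote by $M_\varepsilon(m,\delta)$ the least $M$ with the following property: in every problem where some strategy of depth $m$ has error at most $\delta$, some set of at most $M$ fixed features has error at most $\delta^{1-\varepsilon}$. The same quantity, restricted to problems with $\mu_0=\mu_1$, is $M^{=}_\varepsilon(m,\delta)$.

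### C. Case Where $\Sigma_0=\Sigma_1$

Here adaptivity is useless, by a familiar argument that extends [1, Theorem 1] to nongreedy strategies. After one observation, the fixed continuations are ranked by their conditional Mahalanobis distance, which depends neither on the observed value nor on the priors. Induction on $m$ gives $\inf_T\mathcal E(T)=\inf_{|S|\le m}\mathcal E(S)$.

### D. Case Where $\mu_0=\mu_1$

**Theorem 2:** For all $m,\varepsilon,\delta$ as in Definition 1,

$$m^2/450\le M^{=}_\varepsilon(m,\delta)\le C_\varepsilon m^2 .$$

### E. General Case

One might expect the general case to be no worse than the two special ones combined. Our main result shows that this holds only for moderate values of $\Lambda$.

**Theorem 3:** Let $m,\varepsilon,\delta$ be as in Definition 1.

a) If $\Lambda\le2^{m/2}$, then

$$c\Big(m^2+\frac{m\Lambda}{\log\Lambda}\Big)\le M_\varepsilon(m,\delta)\le C_\varepsilon\Big(m^2+\frac{m\Lambda}{\log\Lambda}\Big).$$

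The upper bound holds for every $\Lambda$.

b) If $\Lambda\ge C(m/\varepsilon)^5$, then $M_\varepsilon(m,\delta)\le2^m-1$.

c) There is a problem with $|\mathcal D|=2^m-1$ in which a strategy of depth $m$ has error at most $e^{-\Lambda}$, while every proper subset of $\mathcal D$ has error at least $\Lambda^{-C_m}$.

In particular, for fixed $m$ and $\varepsilon$, and all sufficiently small $\delta$,

$$M_\varepsilon(m,\delta)=2^m-1.$$

Thus the quadratic law holds until $\Lambda$ is of order $m\log m$, and fails afterwards. The final value $2^m-1$ is the number of tests in a *binary* tree of depth $m$, although our trees have a continuum of branches at each node.

## IV. Selection Algorithm and Extremal Examples

### A. Block Selection

For an observation $O$ with class densities $p_0,p_1$, and $0\le s\le1$, define the Chernoff distance (including the priors) and the Bhattacharyya coefficient

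$$\psi_s(O):=-\log\int(\pi_0p_0)^{1-s}(\pi_1p_1)^s,\qquad \rho(O):=\int\sqrt{p_0p_1}.$$

Except in Theorem 3-(b), the fixed features are selected as follows.

Step 1) Start from $S=\emptyset$.

Step 2) Look for a block $G\subset\mathcal D$ of at most $m$ features whose addition improves the criterion ($\rho$ or $\psi_s$) by more than a given threshold.

Step 3) If there is one, add it to $S$ and return to Step 2. Otherwise stop.

This is the scheme of greedy submodular maximization [11]. Our criteria are not submodular, and the following lemma takes the place of that property.

**Lemma 1:** Let $0<s<1$ and let $S\subset\mathcal D$ be finite. Assume that $\psi_s(S\cup G)-\psi_s(S)\le\gamma$ for all $G\subset\mathcal D$ with $|G|\le m$. Then every strategy of depth $m$ satisfies

$$\psi_s(S,T)-\psi_s(S)\le\begin{cases}m\gamma,&\text{if }\mu_0=\mu_1,\\ 2\gamma\,(m-1+e^{2\gamma}),&\text{in general.}\end{cases}\tag{2}$$

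The bound does not involve $|S|$, because the choices of $T$ depend on only $m-1$ real numbers. The term $e^{2\gamma}$ is the source of the difference between Theorems 2 and 3.

*Remark 1:* For equal means and a finite dictionary, (2) shows that the best block closes at least a fraction $1/m$ of the gap in Bhattacharyya distance $-\log\rho$. Hence $m\lceil m\log(1/\varepsilon)\rceil$ fixed features reach a fraction $1-\varepsilon$ of the Bhattacharyya distance of any strategy of depth $m$.

### B. Examples

The examples share one construction, with equal priors. Let $U$ be a standard Gaussian vector, let $\{\phi_i\}$ be finitely many affine functions, and let $a>0$. Set

$$V_i:=(2Y-1)\,a\,\phi_i(U)+W_i .\tag{3}$$

As in additive secret sharing, split each $V_i$ into $r$ *shares*

$$\tau B_{i,1},\ \dots,\ \tau B_{i,r-1},\qquad V_i-\tau\sum_{l<r}B_{i,l},$$

where $\tau$ is large. The $W_i$ and $B_{i,l}$ are standard normal, and $Y$, $U$ and these variables are all independent. The signal $X$ consists of $U$ and all the shares, and $\mathcal D$ is the canonical basis. Both classes are Gaussian with full rank, and reading one $V_i$ costs $r$ features.

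*Example 1:* Let $U\in\mathbb R^k$, with $k=\lfloor m/2\rfloor$ and $r=m-k$. Take $\phi_i(u)=\langle\omega_i,u\rangle$, where the unit vectors $\omega_i$ are such that $\max_i\langle\omega_i,u\rangle\ge\|u\|/\sqrt2$ for every $u$. Both classes are centered. The adaptive strategy reads $U$ and then the $V_i$ best aligned with it. A fixed set must cover a constant fraction of $k$ directions, at a cost of $r$ each.

*Example 2:* Attach one coordinate $U_v$ to each internal node $v$ of a complete binary tree with $2^d$ leaves, and let $r=m-d$. Denoting the children of $v$ by $v+$ and $v-$, put

$$\phi_{\rm root}=1,\qquad \phi_{v\pm}=\phi_v/2\pm U_v .$$

This is a signed flow of total mass one. We use the functions $\phi_i$ at the leaves in (3). The adaptive strategy descends the tree according to the signs of the $U_v$, reaches a leaf with $\phi_i\ge2^{-d}$, and reads $V_i$. A fixed set that omits a leaf fails when nearly all the flow goes to that leaf.

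*Example 3:* Take Example 2 with $d=m-1$ and $r=1$, and replace the coordinate $V_i$ by

$$V_i':=V_i+a\sum_{v\text{ above }i}U_v .$$

The adaptive strategy has read these $U_v$, so it is unaffected. A fixed set now needs the internal nodes as well as the leaves, which makes $2^m-1$ features.

## V. Conclusion

For two Gaussian classes and an arbitrary dictionary, $m$ adaptive features can be worth $m$, order $m^2$, or $2^m-1$ fixed ones, according to whether the classes differ in mean, in covariance, or in both. The exponential gain occurs only at extremely small error probabilities.

Several questions remain. We do not know whether the slack $\varepsilon$ in Definition 1 can be removed. Our examples have exponentially large dictionaries and ill-conditioned covariances, and the gap may be smaller for wavelet packets. The lower bounds use strategies designed for the examples, and it would be interesting to know whether the greedy rule of [1] can gain as much. Finally, Step 2 is a search over blocks, and we make no claim of computational efficiency.

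# Appendix

We use the following standard facts [12], [13]. The function $s\mapsto\psi_s(O)$ is nonnegative and concave, and $\psi_s$ does not decrease when observations are added. Moreover,

$$\mathcal E\le e^{-\psi_s},\qquad\text{and for equal priors}\quad \rho^2\le4\,\mathcal E(1-\mathcal E).\tag{4}$$

After a rotation, any nonnegative polynomial of degree at most two on $\mathbb R^n$ can be written $q(\xi)=q_0+\frac12\sum_j\nu_j(\xi_j-b_j)^2$ with $q_0,\nu_j\ge0$. For a standard Gaussian vector $\xi$,

$$-\log\mathbb E\,e^{-q(\xi)}=q_0+\frac12\sum_j\log(1+\nu_j)+\frac12\sum_j\frac{\nu_jb_j^2}{1+\nu_j}.\tag{5}$$

If $k_y$ is the density of $\mathcal N(a_y,v_y)$ on $\mathbb R$, and $D=sv_0+(1-s)v_1$, then

$$-\log\int k_0^{1-s}k_1^s=\frac12\log\frac{D}{v_0^sv_1^{1-s}}+\frac{s(1-s)(a_1-a_0)^2}{2D}.\tag{6}$$

## VI. Proof of the Upper Bounds

We need two more lemmas, proved in Sections IX and X. The first is a converse to the Chernoff bound in (4).

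**Lemma 2:** Let $0<\eta\le1/4$ and $\theta:=\eta^4/256$. Let $S$ be finite, and let $s$ maximize $\psi_s(S)$ over $[\eta,1-\eta]$. For any strategy $T$, possibly of depth zero,

$$\log\frac1{\mathcal E(S,T)}\le(1+3\eta)\,\psi_s(S)+\frac{\psi_s(S,T)-\psi_s(S)+2}{\theta}.$$

The second is a quantitative Helly theorem. Ivanov and Naszódi [14] proved such a theorem for log-concave functions, with a constant loss, and showed that on the line it requires at least three functions. For Gaussian functions two suffice, with a logarithmic loss. This is what gives the base 2 in Theorem 3-(b).

**Lemma 3:** Let $\{f_i\}$ be finitely many Gaussian densities on $\mathbb R$, each multiplied by a constant in $(0,1]$, and let $I:=\int\min_if_i$. There are indices $i,j$ such that

$$\int\min(f_i,f_j)\le C\,I\log^2(8/I).$$

*Proof of Theorem 1-(a):* Let $R=\lfloor M/m\rfloor$. Run the block selection, adding a block whenever it decreases $\rho$ by more than $1/(R+1)$. Since $0\le\rho\le1$, at most $R$ blocks are added, so $|S|\le M$.

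Let $\gamma$ be the supremum of $\psi_{1/2}(S\cup G)-\psi_{1/2}(S)$ over $|G|\le m$. The stopping rule gives

$$\rho(S)(1-e^{-\gamma})\le 1/(R+1)\le m/M .$$

We also have

$$\min\{1,\,2\gamma(m-1+e^{2\gamma})\}\le5m(1-e^{-\gamma}).$$

Indeed, for $\gamma\le1/4$ the left side is at most $4m\gamma$ and $1-e^{-\gamma}\ge7\gamma/8$. For $\gamma>1/4$ the right side exceeds one. Lemma 1 therefore yields

$$\rho(S)-\rho(S,T)\le5m^2/M .$$

Let $p$ and $p'$ be the posterior probabilities of $Y=1$ given $X_S$ and given $(X_S,X_T)$, so that $p=\mathbb E[p'\mid X_S]$. Let $H$ be the binary entropy. The function $2\sqrt{x(1-x)}-H(x)$ is concave, since its second derivative is

$$\frac1{x(1-x)}\Big(1-\frac1{2\sqrt{x(1-x)}}\Big)\le0 .$$

By Jensen's inequality,

$$\mathcal I(Y;X_T\mid X_S)=\mathbb EH(p)-\mathbb EH(p')\le2\sqrt{\pi_0\pi_1}\,\big(\rho(S)-\rho(S,T)\big)\le\frac{5m^2}M .$$

Finally, Pinsker's inequality gives $\mathcal E(S)-\mathcal E(S,T)\le\mathbb E|p-p'|\le\sqrt{5m^2/(2M)}$, and $\mathcal E(S,T)\le\mathcal E(T)$. □

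*Proof of the upper bounds in Theorems 2 and 3-(a):* Let $\mathcal E(T)\le\delta$. Take $\eta=\varepsilon/6$, $\theta$ as in Lemma 2, and $\beta=\theta\varepsilon/4$. Choose $\Lambda_0$, depending only on $\varepsilon$, such that $\beta\Lambda>2$ and $\sqrt\Lambda\log\Lambda\le\beta\Lambda$ for all $\Lambda\ge\Lambda_0$.

If $\Lambda<\Lambda_0$, then $\delta^{1-\varepsilon}-\delta\ge e^{-\Lambda_0}(8^\varepsilon-1)$. By Theorem 1-(a), $C_\varepsilon m^2$ features suffice.

Now let $\Lambda\ge\Lambda_0$. Put $\Psi(S):=\max_{\eta\le s\le1-\eta}\psi_s(S)$ and

$$\gamma:=\begin{cases}\beta\Lambda/m,&\text{for Theorem 2},\\ \min\{\beta\Lambda/(4m),\ \tfrac14\log\Lambda\},&\text{for Theorem 3-(a)}.\end{cases}$$

In each case the corresponding bound in (2) is at most $\beta\Lambda$.

Suppose that $\Psi(S)<(1-\varepsilon)\Lambda$, with the maximum attained at $s$. Since $\mathcal E(S,T)\le\delta$ and $(1+3\eta)(1-\varepsilon)\le1-\varepsilon/2$, Lemma 2 gives

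$$\psi_s(S,T)-\psi_s(S)\ge2\beta\Lambda-2>\beta\Lambda .$$

By Lemma 1, some block of at most $m$ features increases $\psi_s$, and hence $\Psi$, by more than $\gamma$. After at most $1+\Lambda/\gamma$ blocks we thus reach $\Psi(S)\ge(1-\varepsilon)\Lambda$, and then $\mathcal E(S)\le\delta^{1-\varepsilon}$ by (4). The bound $|S|\le m(1+\Lambda/\gamma)$ has the announced order in both cases. □

*Proof of Theorem 3-(b):* Fix $0<\eta\le1/4$ and let $\alpha=1/(1+3\eta)$. We show by induction on $m$ that, with $K=\exp(C\eta^{-4})$, for every problem and every strategy $T$ of depth $m$ there is a set $S$ with

$$|S|\le2^m-1,\qquad \mathcal E(S)\le K^m\,\mathcal E(T)^{\alpha^{2m}}.\tag{7}$$

For $m=0$, take $S=\emptyset$. Let $m\ge1$. If $g_1=0$, we discard the first step and apply the induction hypothesis. Otherwise, let $\bar p$ be the mixture density of $z_1$.

Conditioning on $z_1=u$ gives a problem in dimension $N-1$, with new priors and with the dictionary projected on $g_1^\perp$. In this problem the rest of $T$ has some error $\delta(u)$, and $\int\bar p(u)\delta(u)\,du=\mathcal E(T)$. For $|S|\le2^{m-1}-1$ and $0<s<1$, put

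$$f_{S,s}(u):=\bar p(u)\,e^{-\psi_s(S\mid z_1=u)} .$$

Take a basis of $\operatorname{span}(g_1,S)$ that starts with $g_1$, and let $p_0,p_1$ be the class densities of the corresponding features. Then $f_{S,s}$ is the first marginal of $(\pi_0p_0)^{1-s}(\pi_1p_1)^s$. It is therefore a Gaussian density times a constant in $(0,1]$.

For each $u$, apply the induction hypothesis to the conditional problem, and then Lemma 2 with a strategy of depth zero. This gives

$$\inf_{S,s}f_{S,s}(u)\le e^{2/\theta}K^{m-1}\,\bar p(u)\,\delta(u)^{\alpha^{2m-1}} .$$

An infimum of continuous functions on $\mathbb R$ equals the infimum of a countable subfamily. By dominated convergence and Jensen's inequality, the minimum of some finite subfamily has integral

$$I\le2e^{2/\theta}K^{m-1}\,\mathcal E(T)^{\alpha^{2m-1}} .$$

Let $f_{S_1,s_1}$ and $f_{S_2,s_2}$ be the two functions given by Lemma 3, and set $S=\{g_1\}\cup S_1\cup S_2$. Then $|S|\le2^m-1$. Applying (4) conditionally on $z_1$, and using $I\le1$ and $1-\alpha\ge\eta$, we get

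$$\mathcal E(S)\le\int\min(f_{S_1,s_1},f_{S_2,s_2})\le CI\log^2(8/I)\le C'\eta^{-2}I^\alpha .$$

This proves (7) as soon as $K\ge2C'\eta^{-2}e^{2/\theta}$.

Finally, take $\eta=\varepsilon/(12m)$. Then $\alpha^{2m}\ge1-\varepsilon/2$, and $K^m\le\delta^{-\varepsilon/2}$ when $\Lambda\ge C(m/\varepsilon)^5$ with $C$ large enough. □

## VII. Proof of the Lower Bounds

We begin with three observations on the construction (3).

First, for a set $S$ of coordinates, let $J$ be the set of indices $i$ all of whose shares are in $S$. Then $|J|\le|S|/r$. Given $(Y,U,V)$, any proper subset of the shares of $V_i$, divided by $\tau$, is Gaussian with a fixed nonsingular covariance and a mean of norm at most $|V_i|/\tau$. As $\tau\to\infty$, the joint law therefore converges in total variation to one in which the incomplete groups are independent of $(Y,U,V)$. Hence $\mathcal E(U,X_S)\to\mathcal E(U,V_J)$, and likewise for $\rho$. There are finitely many sets $S$, so one large $\tau$ serves for all of them.

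Second, given $U$, the variables $V_i$ are independent with unit variance. Thus

$$\rho(U,V_J)=\mathbb E\exp\Big(-\frac{a^2}2\sum_{i\in J}\phi_i(U)^2\Big).$$

Suppose that the $\phi_i$, $i\in J$, vanish at a common point $u^*$, and that $\|\nabla\phi_i\|^2\le L$. Let $A$ be the matrix with rows $a\nabla\phi_i$. By (5) and Hadamard's inequality,

$$-\log\rho(U,V_J)\le\frac{\|u^*\|^2}2+\frac12\log\det(\mathrm{Id}+AA^{\mathsf T})\le\frac{\|u^*\|^2}2+\frac{|J|}2\log(1+La^2).\tag{8}$$

Third, $4x(1-x)<x^{2/25}$ for $0<x\le8^{-1/2}$, because the ratio of the two sides increases on this interval and is below one at its right end. By (4),

$$-\log\rho\le\Lambda/50\quad\Longrightarrow\quad \mathcal E>\sqrt\delta\ge\delta^{1-\varepsilon}.\tag{9}$$

*Proof of the lower bound in Theorem 2:* In Example 1, choose $a$ so that $(1+a^2/2)^{-k/2}=\delta$. Deciding by the sign of the selected $V_i$ gives error at most $\mathbb E\,e^{-a^2\|U\|^2/4}=\delta$.

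For a fixed set, apply (8) with $u^*=0$ and $L=1$. Since $1+a^2\le(1+a^2/2)^2$ and $kr\ge2m^2/9$,

$$-\log\rho(U,V_J)\le|J|\log(1+a^2/2)=\frac{2|J|\Lambda}k\le\frac{9|S|\Lambda}{m^2}.$$

By (9), every set with $|S|\le m^2/450$ has error larger than $\delta^{1-\varepsilon}$ when $\tau$ is large. □

*Proof of Theorem 1-(b):* In Example 1, take $a^2=r/M$ and include $M+1$ copies of the family $\{\omega_i\}$, with independent noises and shares. If $|S|\le M$, then (8) gives $\rho(U,V_J)\ge e^{-1/2}$. Hence $\rho(U,X_S)\ge1/2$ for large $\tau$, and the posterior $p$ given $(U,X_S)$ satisfies $\mathbb E\,p(1-p)\ge1/16$.

Let $T$ run on a copy that $S$ does not touch. Given $(U,X_S)$, the probabilities under the two classes that the selected $V_i$ is positive differ by at least $c\min(1,a\|U\|)$. The chain rule and Pinsker's inequality give

$$\mathcal I(Y;X_T\mid X_S)\ge c\,\mathbb E\big[p(1-p)\min(1,a^2\|U\|^2)\big].$$

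For a small absolute constant $c'$, the event $\|U\|^2\le c'k$ has probability at most $1/8$. It thus contributes at most $1/32$ to $\mathbb E\,p(1-p)$. Since $2m^2/(9M)\le a^2k\le1$, the result follows. □

*Proof of the lower bound in Theorem 3-(a):* In Example 2, take $a^2=2\cdot4^d\Lambda$. The selected leaf has $a\phi_i\ge\sqrt{2\Lambda}$, so the adaptive error is at most $e^{-\Lambda}$.

Suppose that $J$ omits a leaf $i_0$. Put $u^*_v=\pm1/2$ along the path to $i_0$, with the sign of the next step, and $u^*_v=0$ elsewhere. Then $\phi_{i_0}(u^*)=1$, and $\phi_i(u^*)=0$ at all other leaves. Also $\|u^*\|^2=d/4$ and $\|\nabla\phi_i\|^2\le4/3$. By (8),

$$-\log\rho(U,V_J)\le\frac d8+\frac{|J|}2\log(1+3\cdot4^d\Lambda).\tag{10}$$

Choose $d=\lfloor\log_2\Lambda\rfloor\le m/2$, so that $r\ge m/2$. If $|S|\le cm\Lambda/\log\Lambda$ with $c$ small, then $|J|\le2c\Lambda/\log\Lambda<2^d$, so $J$ omits a leaf. The right side of (10) is then at most $\Lambda/50$, provided $\Lambda$ exceeds an absolute constant. By (9), $M_\varepsilon(m,\delta)\ge cm\Lambda/\log\Lambda$ in that range.

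Theorem 2 supplies the term $m^2$, which also covers bounded $\Lambda$. □

*Proof of Theorem 3-(c):* Use Example 3 with $a^2=2\cdot4^d\Lambda$. The adaptive error is again at most $e^{-\Lambda}$. By (4), it suffices to show that $-\log\rho(S)\le C_m\log\Lambda$ for every proper subset $S$. If $S$ omits a leaf, this follows from (10).

Suppose that $S$ omits an internal node $v$. With $\bar\Sigma=(\Sigma_0+\Sigma_1)/2$, the Gaussian Bhattacharyya formula [13] reads

$$-\log\rho(S)=\frac18\max_{g\in\operatorname{span}S\setminus\{0\}}\frac{\langle g,\mu_1-\mu_0\rangle^2}{\langle g,\bar\Sigma g\rangle}+\frac12\log\frac{\det\bar\Sigma_S}{\sqrt{\det\Sigma_{0,S}\det\Sigma_{1,S}}},\tag{11}$$

where the subscript $S$ denotes a principal submatrix.

Let $x_i$ be the coefficients of $g$ on the leaves. Then $\langle g,\mu_1-\mu_0\rangle=2^{1-d}a\sum_ix_i$. When the two class variances are averaged, the cross terms containing $2Y-1$ cancel. As $g$ has no component on the coordinate $U_v$, we obtain

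$$\langle g,\bar\Sigma g\rangle\ge a^2\Big[\operatorname{Var}\Big(\sum_ix_i\phi_i(U)\Big)+\Big(\sum_{i\text{ below }v}x_i\Big)^2\Big].$$

Evaluating at the points $u^*$ above shows that the variance vanishes only if all the $x_i$ are equal. In that case the second term vanishes only if $x=0$. The bracket is thus a positive definite form in $x$ that does not depend on $a$, and the first term of (11) is at most $C_m$.

Under each class, $X-\mu_y$ is the image of $(U,W)$ by a matrix $\begin{pmatrix}\mathrm{Id}&0\\aA_y&\mathrm{Id}\end{pmatrix}$, with $A_y$ independent of $a$. This matrix and its inverse have norm at most $C_ma$. All the covariance matrices in (11) therefore have their eigenvalues in $[(C_ma)^{-2},(C_ma)^2]$, and the second term is at most $C_m\log\Lambda$. □

## VIII. Proof of Lemma 1

We use a standard fact from Kalman filtering. Suppose that $w$ is Gaussian and that, for each fixed sequence $\mathbf g=(g_1,\dots,g_m)$, the variable $z_t$ is drawn from a possibly degenerate Gaussian kernel. Suppose that its mean is affine in $(w,z_{<t})$, its variance is constant, and its coefficients depend only on $g_1,\dots,g_t$.

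(F) If the $g_t$ are chosen by $T$, the laws of $w$ and of $z_{t+1}$ given $z_{\le t}$ are those computed as if the selected sequence had been fixed in advance.

This follows by induction on $t$. Given $z_{\le t}$, the vector $g_{t+1}$ is determined, so $(w,z_{t+1})$ has the same conditional law in both descriptions. One then conditions on $z_{t+1}$.

*1) Change of measure.* Put $w=X_S$. For fixed $\mathbf g\in\mathcal D^m$, let $k_{y,t}$ be the law of $z_t$ given $(w,z_{<t})$ under class $y$. By (F), applied to $X$ conditioned on $X_S$ and $Y$, the same kernels describe the adaptive observations. Define

$$h_t:=\int k_{0,t}^{1-s}k_{1,t}^s,\qquad Q_t:=k_{0,t}^{1-s}k_{1,t}^s/h_t .$$

If $g_t\in\operatorname{span}(S,g_1,\dots,g_{t-1})$, both kernels are the same point mass. We then take it as $Q_t$, with $h_t=1$.

Each $Q_t$ is a Gaussian kernel of the type above. By (6), $-\log h_t$ is a nonnegative polynomial of degree at most two in $(w,z_{<t})$.

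Draw $w$ from the Gaussian law proportional to $p_0^{1-s}p_1^s$, where $p_y$ is the class density of $X_S$ on its support, and draw the $z_t$ from the $Q_t$. Call the resulting law $Q^{\mathbf g}$ for a fixed sequence and $Q^T$ for the strategy. Factoring the joint densities gives

$$e^{\psi_s(S)-\psi_s(S,T)}=\mathbb E_{Q^T}\prod_{t=1}^mh_t,\qquad \mathbb E_{Q^{\mathbf g}}\prod_{t=1}^mh_t\ge e^{-\gamma},\tag{12}$$

where the inequality is the hypothesis of the lemma.

*2) Reduction to $m-1$ variables.* Under $Q^{\mathbf g}$, for $t<m$, let $\xi_t$ be $z_t$ centered and normalized conditionally on $z_{<t}$ alone, *without conditioning on $w$*. If the conditional variance is zero, let $\xi_t$ be an auxiliary independent standard normal variable. Then $\xi$ is standard Gaussian in $\mathbb R^{m-1}$, the vector $z_{<m}$ is affine in $\xi$, and $(w,\xi)$ is Gaussian. Integrating over $w$ gives

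$$\mathbb E_{Q^{\mathbf g}}\Big[\prod_th_t\ \Big|\ \xi\Big]=e^{-q_{\mathbf g}(\xi)},$$

where $q_{\mathbf g}$ is a nonnegative polynomial of degree at most two.

Under $Q^T$, define $\xi$ by the same formulas along the selected sequence. By (F), it is still standard Gaussian. The whole selected sequence $\mathbf g$ is determined by $z_{<m}$, so (F) also gives

$$\mathbb E_{Q^T}\prod_th_t=\mathbb E_{Q^T}\,e^{-q_{\mathbf g}(\xi)} .\tag{13}$$

It remains to bound $q_{\mathbf g}$ pointwise, uniformly in $\mathbf g$.

*3) A common majorant.* Write $q_{\mathbf g}$ as in (5). By (12), the right side of (5) is at most $\gamma$. In particular, $q_0\le\gamma$ and $1+\nu_j\le e^{2\gamma}$.

If $\mu_0=\mu_1$, translate both means to zero. Then $q_{\mathbf g}$ is even, so

$$q_{\mathbf g}(\xi)\le\gamma+\tfrac12(e^{2\gamma}-1)\|\xi\|^2 .$$

Hence (13) is at least $e^{-\gamma}e^{-(m-1)\gamma}=e^{-m\gamma}$.

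In general,

$$q_{\mathbf g}(\xi)\le q_0+\sum_j\nu_jb_j^2+\sum_j\nu_j\xi_j^2\le2\gamma e^{2\gamma}+(e^{2\gamma}-1)\|\xi\|^2 .$$

Hence (13) is at least $\exp(-2\gamma e^{2\gamma})\,(2e^{2\gamma}-1)^{-(m-1)/2}$. Since $2e^{2\gamma}-1\le e^{4\gamma}$, this proves (2). □

## IX. Proof of Lemma 2

Write $\psi(t)=\psi_t(S)$. After an affine change of coordinates, $X_S$ is equivalent to independent variables with laws $\mathcal N(0,1)$ under class 0 and $\mathcal N(d_j,\lambda_j)$ under class 1. With $D_j(t)=t+(1-t)\lambda_j$, (6) gives

$$-\psi''(t)=\sum_j\Big(\frac{(1-\lambda_j)^2}{2D_j(t)^2}+\frac{d_j^2\lambda_j}{D_j(t)^3}\Big).$$

On $[\eta/2,1-\eta/2]$, each $D_j$ varies by a factor of at most $2/\eta$, so $-\psi''$ varies by a factor of at most $8\eta^{-3}$. Moreover,

$$\psi(s)\ge\psi(\tfrac12)\ge\psi(\tfrac12)-\tfrac12\big(\psi(\tfrac14)+\psi(\tfrac34)\big)\ge\tfrac1{32}\min_{[1/4,3/4]}(-\psi'').$$

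Therefore

$$-\psi''\le256\,\eta^{-3}\psi(s)\quad\text{on }[\eta/2,1-\eta/2].\tag{14}$$

If $\psi'(s)<0$, then $s=\eta$, and concavity gives $0\le\psi(1)\le\psi(s)+(1-s)\psi'(s)$. The case $\psi'(s)>0$ is symmetric. In all cases,

$$\max\{-s\psi'(s),\,(1-s)\psi'(s)\}\le2\eta\,\psi(s).\tag{15}$$

Let $p_y$ be the class densities of $X_S$, and define

$$Q=e^{\psi(s)}(\pi_0p_0)^{1-s}(\pi_1p_1)^s,\qquad \ell=\log\frac{\pi_1p_1}{\pi_0p_0},\qquad Z=\max\{s\ell,-(1-s)\ell\}.$$

Then $\min(\pi_0p_0,\pi_1p_1)=e^{-\psi(s)}Qe^{-Z}$ and $\mathbb E_Qe^{t\ell}=e^{\psi(s)-\psi(s+t)}$.

Let $\kappa=\theta/(1-\theta)\le\eta^4/128$. Apply Taylor's formula at $t=\kappa s$ and at $t=-\kappa(1-s)$. By (14) and (15),

$$\mathbb E_Qe^{\kappa Z}\le2e^{3\kappa\eta\psi(s)} .\tag{16}$$

Let $k_y$ be the conditional densities of $X_T$ given $X_S$ under class $y$. Put $o=\int\min(k_0,k_1)$ and $h=\int k_0^{1-s}k_1^s$, both functions of $X_S$. Since $\theta\le\min(s,1-s)$, Hölder's inequality gives

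$$h\le\int\min(k_0,k_1)^\theta\max(k_0,k_1)^{1-\theta}\le2o^\theta .$$

With $\Delta=\psi_s(S,T)-\psi_s(S)$, Hölder's inequality and (16) now yield

$$e^{-\Delta}=\mathbb E_Qh\le2\big(\mathbb E_Q\,oe^{-Z}\big)^\theta\big(\mathbb E_Qe^{\kappa Z}\big)^{1-\theta}\le4\big(e^{3\eta\psi(s)}\,\mathbb E_Q\,oe^{-Z}\big)^\theta .$$

On the other hand,

$$\mathcal E(S,T)\ge\int\min(\pi_0p_0,\pi_1p_1)\,o=e^{-\psi(s)}\,\mathbb E_Q\,oe^{-Z}.$$

Combining these two inequalities, and using $\log4<2$, proves the lemma. □

## X. Proof of Lemma 3

Let $f=\min_if_i$, and let $b_i$ and $\sigma_i$ be the center and standard deviation of $f_i$. By a change of variable preserving integrals, we may assume that a narrowest function $f_0$ has $b_0=0$ and $\sigma_0=1$.

Define $t>2$ by $e^{-t^2/2}=I/8$. The integral of $f_i$ outside $J_i:=[b_i-t\sigma_i,b_i+t\sigma_i]$ is at most $I/8$. Each $J_i$ thus carries at least $7/8$ of the integral of $f$. It therefore meets $J_0$, and $|b_i|\le2t\sigma_i$.

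Let $f$ attain its maximum $h$ at $u^*$. Integrating over $J_0$ gives $h\ge7I/(16t)$. Since $f_0(u^*)\ge h$, we get $e^{-(u^*)^2/2}\ge I/t\ge e^{-2t^2}$. Hence $u^*\in J:=[-2t,2t]$. On $J$,

$$|(\log f_i)'(u)|=|u-b_i|/\sigma_i^2\le4t/\sigma_i\le4t .\tag{17}$$

So $f\ge h/e$ on an interval of length $1/(4t)$, which gives $h\le11\,tI$.

There are indices $i,j$ with $f_i(u^*)=f_j(u^*)=h$ and $b_i\le u^*\le b_j$, since otherwise $f$ would increase on one side of $u^*$. Then $f_i\le h$ to the right of $u^*$ and $f_j\le h$ to its left. Thus $\min(f_i,f_j)\le h$ everywhere.

If $\sigma_i\le16t^2$, we split the integral at $J_i$:

$$\int\min(f_i,f_j)\le2t\sigma_ih+I/8\le353\,t^4I .$$

If $\sigma_i>16t^2$, then (17) gives $f_i\le eh$ on $J$. We use the pair $(i,0)$ instead, and split the integral at $J_0$:

$$\int\min(f_i,f_0)\le2teh+I/8\le61\,t^2I .$$

Since $t^2=2\log(8/I)$, the lemma follows. □
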